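# Posteriors from greedy separated expansions of flows in random media: a three-dimensional counterexample and planar convergence results

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether energy convergence of the greedy separated expansion (Proper Generalized Decomposition) of a random flow problem suffices for Bayesian inversion from pressures measured at points. In three dimensions it does not. For every $\varepsilon\in(0,1/2)$ we construct a uniformly elliptic scalar permeability with a high-contrast mean and one log-permeability mode, whose coefficient $\theta$ has a symmetric density on $[-5,5]$. The greedy terms are unique and Hölder continuous, and the relative energy error after $n$ terms is at most $\varepsilon^n$. At one particular well, however, the expansion diverges exponentially for almost every $|\theta|>\theta_*$, where $\theta_*<\varepsilon$. If this well is observed, then for all data the computed posteriors converge to the true posterior conditioned on $|\theta|<\theta_*$.

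In two dimensions there is no such example. For finitely many bounded modes with bounded coefficients, the root-mean-square error at interior wells is at most a constant times the square root of the energy error. For any uniformly elliptic permeability, the expansion converges at interior wells if the energy error is $O((\log n)^{-\beta})$ with $\beta>3/2$.

## 1. Introduction

Bayesian estimation of subsurface properties requires the solution of a flow equation for many parameter values. A common remedy is to compute a surrogate once and insert it into the likelihood. The surrogate is usually controlled in an energy norm, while the data are pressures at wells. *Our objective* is to decide, for greedy separated expansions, when the first kind of accuracy gives the second. We consider

$$
-\nabla\cdot(\kappa(x,\mu)\nabla u(x,\mu))=f(x)\ \text{ in }\Omega_x,\qquad u|_{\partial\Omega_x}=0. \tag{1}
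$$

The Proper Generalized Decomposition (PGD) [2] expands $u$ into products $a_n(\mu)v_n(x)$, found one at a time by minimizing the energy. Its convergence is established in [3, 4], and further results for parametric elliptic problems are given in [5]. Sharp rates for the underlying greedy algorithm with general dictionaries are obtained in [6], and a randomly sampled variant is analyzed in [7]. These are all results in the norm of the underlying Hilbert space.

Yang, Guha, Efendiev and Mallick [1] use PGD for Bayesian and variational Bayesian inversion of (1) in the plane, with point observations of $u$. Their Theorem 1 gives energy convergence. They then remark that it makes the posterior based on the truncated series close to the exact one. Stability estimates for posteriors, such as those in [8], require convergence of the *observed* quantities. Point evaluation is unbounded on $H^1$ in dimensions two and three, so the remark needs a further argument. We know of no earlier result on this step.

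Our counterexample uses complex coefficients as a tool. Taylor expansions of (1) in the parameters are a standard method in $H^1$ [9]. Equations with complex matrix coefficients can have discontinuous solutions in dimension three and higher [10, 11], although sufficiently small complex perturbations of a fixed real coefficient cannot [12]. Here the coefficient is real and scalar. A complex singularity, arbitrarily close to the real axis, becomes visible through the greedy algorithm. We also use the idea that three-dimensional high-contrast media can imitate resistor networks [13]. The planar proof uses an estimate of Jones [14] for the distance between greedy residuals.

The contributions are:

1. a class of media for which every PGD term can be computed exactly;
2. a three-dimensional example in which the energy error decays geometrically, with an arbitrarily small ratio, but the posteriors converge to an explicit wrong limit;
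3. convergence at interior wells, and of the posteriors, for the planar model of [1] with finitely many bounded modes and truncated coefficients, and for general planar media under a logarithmic rate condition.

## 2. Outline of the paper

Let $\Omega_x$ be a bounded domain, let $(\Omega_\mu,\pi)$ be a probability space with expectation $E$, and assume $0<c_1\le\kappa\le c_2$ and $f\in L^2(\Omega_x)$. We observe

$$
y_i=u(x_i,\mu)+\epsilon_i,\qquad i=0,\dots,M,
$$

at interior wells $x_i$, with independent $\mathcal N(0,\sigma^2)$ errors. The prior $\pi_0$ has a bounded positive density with respect to $\pi$. This covers the choice in [1], where $\pi$ is uniform on $[-5,5]^N$, together with a Gaussian prior truncated to that cube. The posterior is

$$
\Pi(d\mu)\propto\exp\Big(-\frac1{2\sigma^2}\sum_i|y_i-u(x_i,\mu)|^2\Big)\pi_0(d\mu). \tag{2}
$$

Replacing $u$ by its $n$-term expansion $\tilde u_n$ gives the computed posterior $\Pi_n$. We evaluate the factors of $\tilde u_n$ exactly, without the Gaussian process interpolation used in [1]. Point values are understood as limits of spherical means, so they are the usual values for continuous functions.

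Section 3 describes the forward solution, and Section 4 constructs the permeability. Section 5 states the two theorems. The proofs are in the appendices.

## 3. Forward solution in the separable method

### 3.1. The greedy algorithm

Equip $\Gamma=L^2(\pi;H^1_0(\Omega_x))$ with the inner product $\langle u,w\rangle=E\int\kappa\nabla u\cdot\nabla w$ and its norm $\|\cdot\|$. Let $\mathcal A$ be either $L^2(\pi)$ or, when $\mu=(\theta_1,\dots,\theta_N)$ and $\pi$ is a product measure, the set of square integrable products $\prod_j a_j(\theta_j)$. The second choice is the fully separable method of [1]. The two coincide for $N=1$.

Starting from $u_0=u$, choose

$$
w_n=a_n\otimes v_n\in\operatorname*{arg\,min}_{a\in\mathcal A,\ v\in H^1_0}\|u_{n-1}-a\otimes v\|,\qquad u_n=u_{n-1}-w_n .
$$

Put $\tilde u_n=u-u_n$, $e_n=\|u_n\|$ and $s_n=\|w_n\|$. Minimizers exist and $e_n\to0$ [4]. For all $a\in\mathcal A$ and $v\in H^1_0$, minimality gives

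$$
\langle u_n,a_n\otimes v\rangle=0,\qquad e_{n-1}^2=e_n^2+s_n^2,\qquad |\langle u_n,a\otimes v\rangle|\le s_{n+1}\|a\otimes v\|. \tag{3}
$$

### 3.2. Solving $a$ and $v$ exactly

Let $\Omega_x$ be invariant under a reflection $\mathcal R$. Let $\pi$ have an even positive density on $[-5,5]$, and take

$$
\kappa(x,\theta)=\bar\kappa(x)e^{\delta\theta\phi(x)},\qquad \phi(x)\in\{-1,1\},\qquad 0<\delta<1/10. \tag{4}
$$

Assume that $\bar\kappa$ and $f$ are even under $\mathcal R$ and that $\phi$ is odd. With $\tau=\tanh(\delta\theta)$ we have $\kappa=\cosh(\delta\theta)\,\bar\kappa(1+\tau\phi)$ and $|\tau|\le\bar\tau:=\tanh(5\delta)<1/2$.

On $H^1_0$ put $(v,w)=\int\bar\kappa\nabla v\cdot\nabla w$. Define a self-adjoint contraction $T$ and a function $g$ by

$$
(Tv,w)=-\int\bar\kappa\phi\nabla v\cdot\nabla w,\qquad (g,w)=\int fw .
$$

For complex $|z|<1$, the function $U_z=(I-zT)^{-1}g$ solves (1) with coefficient $\bar\kappa(1+z\phi)$. In particular, $u=U_\tau/\cosh(\delta\theta)$.

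**Proposition 1.** *Under these assumptions,*

$$
\tilde u_n=\frac1{\cosh(\delta\theta)}\sum_{j=0}^{n-1}\tau^jT^jg,\qquad e_n\le\bar\tau^{\,n}e_0 .
$$

*If $T^ng\ne0$, then $\tau^nT^ng/\cosh(\delta\theta)$ is the only nonzero product satisfying the Euler–Lagrange equations of step $n+1$.*

The proof is in Appendix A.1. Thus PGD computes a Taylor series in $\tau$. Any inner solver that returns a nonzero stationary point computes the same series.

## 4. Construction of the permeability

### 4.1. A self-similar medium

Let $\mathcal C=\{x\in\mathbb R^3:1\le|x|<2\}$. We use two spaces of complex functions in $H^1_{\rm loc}(\mathbb R^3\setminus\{0\})$:

$$
X=\{G:\ G(2x)=G(x)/2\},\qquad Y=\{w:\ w(2x)-w(x)\text{ is a constant }J(w)\}/\mathbb C .
$$

Their norms are $\|G\|_{H^1(\mathcal C)}$ and $\|\nabla w\|_{L^2(\mathcal C)}$. For coefficients $\kappa_0>0$ and $\phi_0\in\{-1,1\}$ invariant under $x\mapsto2x$, consider the cell problem for $G_z\in X$:

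$$
B_z(G_z,w):=\int_{\mathcal C}\kappa_0(1+z\phi_0)\nabla G_z\cdot\nabla w\,dx=-J(w)\qquad\text{for all }w\in Y. \tag{5}
$$

The measure being integrated is invariant under $x\mapsto2x$, so any fundamental domain can replace $\mathcal C$. We will see that $G_z$ is the Green function with its pole at the origin.

**Proposition 2.** *Given $r_0\in(0,1/2)$, there are such coefficients, with $\kappa_0$ taking finitely many values, and numbers $z_*\notin\mathbb R$ and $r_1$ with $r_*:=|z_*|<r_1<r_0$, for which the following holds. In a neighborhood of $\{|z|\le r_1\}$, problem (5) is uniquely solvable except at $z_*$ and $\bar z_*$. The map $z\mapsto G_z\in X$ is holomorphic there, apart from simple poles at these two points.*

The proof is in Appendix A.2. The medium is a network of tubes repeated at every dyadic scale. In three dimensions, conductances double from one scale to the next, which gives the associated random walk an outward drift. The network converts this drift into a sideways bias proportional to $z$ and accumulates it over many nodes, much as in kinetic proofreading [16].

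### 4.2. The pressure at the well

Let $\Omega_x$ be the unit ball of $\mathbb R^3$, let $x_0=(1/2,0,0)$, and let $\mathcal R$ be the reflection in the plane $x\cdot x_0=0$. For $x\cdot x_0>0$ set

$$
\bar\kappa(x)=\kappa_0(x-x_0),\qquad\phi(x)=\phi_0(x-x_0).
$$

Extend $\bar\kappa$ evenly and $\phi$ oddly.

**Proposition 3.** *For this medium and every $\varepsilon>0$, there is a smooth even $f$ with $|f-1|\le\varepsilon$ and the following properties. All $T^jg$, and all $U_z$ with $z\in[-1/2,1/2]$, are Hölder continuous. For real $|z|\le r_1$,*

$$
U_z(x_0)=c(z):=\frac{A}{1-z/z_*}+\frac{\bar A}{1-z/\bar z_*}+c_{\rm reg}(z), \tag{6}
$$

*where $A\ne0$ and $c_{\rm reg}$ is holomorphic near $\{|z|\le r_1\}$. The $j$th Taylor coefficient of $c$ at zero is $(T^jg)(x_0)$.*

The proof is in Appendix A.3.

## 5. Convergence analysis

### 5.1. A wrong posterior limit in three dimensions

**Theorem 1.** *Let $\Omega_x$ be the unit ball of $\mathbb R^3$, $x_0=(1/2,0,0)$, $\varepsilon\in(0,1/2)$ and $\delta=\varepsilon/5$. There exist a permeability (4), with $\bar\kappa$ taking finitely many positive values, a smooth $f$ with $|f-1|\le\varepsilon$, and $\theta_*\in(0,\varepsilon)$ such that the following holds for every $\pi$ with an even positive density on $[-5,5]$.*

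*(i) Each greedy term is unique. The functions $u(\cdot,\theta)$ and $v_n$ are Hölder continuous, and $e_n\le\varepsilon^ne_0$.*

*(ii) For $|\theta|<\theta_*$ we have $\tilde u_n(x_0,\theta)\to u(x_0,\theta)$. For almost every $|\theta|>\theta_*$,*

$$
\lim_{n\to\infty}|\tilde u_n(x_0,\theta)|^{1/n}=\frac{\tanh(\delta|\theta|)}{\tanh(\delta\theta_*)}>1 .
$$

*(iii) Suppose that $x_0$ is observed, together with any finite number of wells outside a fixed Lebesgue null set. For all data and all $\sigma>0$,*

$$
\Pi_n\longrightarrow\Pi\big(\,\cdot\;\big|\;|\theta|<\theta_*\big)\quad\text{in total variation.}
$$

The proof is in Appendix B. The computed posteriors therefore stabilize, but their limit is supported in $[-\varepsilon,\varepsilon]$ whatever the true parameter is. Its distance from $\Pi$ is $\Pi(|\theta|>\theta_*)$. Averaged over data drawn from the model, this equals $\pi_0(|\theta|>\theta_*)$, which is $1-O(\varepsilon)$ for the truncated Gaussian prior.

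With one parameter the mean-field family is unrestricted. Hence the variational Bayes optimum for the surrogate likelihood is $\Pi_n$, and it has the same limit.

### 5.2. Convergence in two dimensions

**Theorem 2.** *Let $\Omega_x\subset\mathbb R^2$ and let $K\subset\Omega_x$ be compact. Use either choice of $\mathcal A$ and any greedy minimizers. Put $\Delta_n=\sup_{x\in K}\|u_n(x,\cdot)\|_{L^2(\pi)}$.*

*(a) If $\Omega_\mu=[-5,5]^N$ and $\kappa=\exp(\phi_0+\sum_{j=1}^N\theta_j\phi_j)$ with $\phi_0,\dots,\phi_N\in L^\infty(\Omega_x)$, then $\Delta_n\le Ce_n^{1/2}$.*

*(b) For any measurable $\kappa$ with $0<c_1\le\kappa\le c_2$, if $e_n=O((\log n)^{-\beta})$ for some $\beta>3/2$, then $\Delta_n\to0$.*

*In both cases, for wells in $K$, we have $\|\Pi_n-\Pi\|_{TV}\le C'\Delta_n\to0$. The constants are independent of $n$ but may depend on $N$.*

The proof is in Appendix C. The medium of Theorem 1 has the form required in (a), and its error decays as required in (b). Both statements therefore fail in three dimensions.

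## 6. Discussion

The passage from energy convergence to posterior convergence in [1] is valid in the plane under the assumptions of Theorem 2. It cannot be extended to three dimensions, even with geometric convergence, a single small random mode and a smooth source.

The failure comes from the greedy minimization and is not inherent in separation of variables. In the example, $x\mapsto u(x,\cdot)$ is continuous into $L^2(\pi)$, so the Karhunen–Loève expansion of $u$ itself converges at every well by Mercer's theorem. Observing local averages of the pressure also restores posterior convergence, since these are bounded functionals on $H^1_0$.

The example needs a specially placed well and a high-contrast mean $\bar\kappa$, with contrast depending on $\varepsilon$. We do not know whether divergence occurs for nearly constant permeability, whether the rate condition in Theorem 2(b) can be removed, or whether the constant in Theorem 2(a) can be made independent of $N$.

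## Appendix A. Proofs of the propositions

### A.1. Proof of Proposition 1

Write $\mathrm{ch}=\cosh(\delta\theta)$. Suppose that the formula holds for $n$, and put $h=T^ng$. Then

$$
u_n=\mathrm{ch}^{-1}\tau^n(I-\tau T)^{-1}h,\qquad \langle u_n,w\rangle=E[\tau^n(h,w)].
$$

Since $T$ is a contraction commuting with $I-\tau T$, this gives $e_n\le\bar\tau^{\,n}e_0$. If $h=0$, there is nothing more to prove.

Let $a\otimes v\neq0$ be stationary for the next step. The Euler–Lagrange equations are

$$
\mathrm{ch}\cdot a\,(v,v)(1-\xi\tau)=\tau^n(h,v),\qquad E[\mathrm{ch}\,a^2]\,(I-\rho T)v=E[a\tau^n]\,h, \tag{7}
$$

where $\xi=(Tv,v)/(v,v)$ and $\rho=E[\mathrm{ch}\,a^2\tau]/E[\mathrm{ch}\,a^2]$. For a finite measure $\nu$ define

$$
F_\nu(y)=\frac{\int\lambda(1-y\lambda)^{-2}\,d\nu(\lambda)}{\int(1-y\lambda)^{-2}\,d\nu(\lambda)} .
$$

By (7), $\rho=F_{\nu_1}(\xi)$ and $\xi=F_{\nu_2}(\rho)$. Here $\nu_1$ is the law of $\tau$ weighted by $\tau^{2n}/\mathrm{ch}$, and $\nu_2$ is the spectral measure of $T$ at $h$.

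The measure $\nu_1$ is symmetric on $[-\bar\tau,\bar\tau]$. The reflection is unitary, anticommutes with $T$ and maps $h$ to $\pm h$, so $\nu_2$ is symmetric on $[-1,1]$. For $\nu$ symmetric on $[-b,b]$ and $|y|b<1$, pairing $\lambda$ with $-\lambda$ gives

$$
|F_\nu(y)|=\frac{\int2|y|\lambda^2(1-y^2\lambda^2)^{-2}d\nu}{\int(1+y^2\lambda^2)(1-y^2\lambda^2)^{-2}d\nu}\le2b^2|y| .
$$

Hence $|\rho|\le2\bar\tau^2|\xi|\le4\bar\tau^2|\rho|$, which forces $\rho=\xi=0$. Now (7) gives $a\otimes v=\tau^nh/\mathrm{ch}$. The minimizer exists, is nonzero and is stationary, so it is this product. ∎

### A.2. Proof of Proposition 2

**The medium.** Fix $k\ge5$ with $3\tan(2\pi/k)<r_0$. Choose disjoint closed balls $P_0,\dots,P_k$ in the interior of $\mathcal C$. For $1\le i\le k$, join $P_{i-1}$ to $2P_i$ by a tube $E_i^+$, and join $P_i$ to $2P_{i-1}$ by a tube $E_i^-$.

We require that all dyadic dilates of the tubes be disjoint, and that each tube meet the dilated balls only in its two end caps. This is possible because $(\mathbb R^3\setminus\{0\})/(x\sim2x)$ is a three-manifold. In this quotient, take disjoint smooth simple arcs with the prescribed windings, normal to the spheres at their ends, and thicken them slightly. The tubes, and their union with the balls, are then Lipschitz domains in the quotient. Let $S$ be the union of all dilated balls and tubes, and let $O$ be its complement.

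On a tube $E=E_i^\pm$, let $h_E$ be harmonic, equal to $0$ and $1$ on the two caps, and with zero normal derivative on the side. For small $\eta>0$ set

$$
\kappa_0=\eta^{-1}\text{ on the balls},\qquad \kappa_0=\Big(\int_E|\nabla h_E|^2\Big)^{-1}\text{ on }E,\qquad\kappa_0=\eta\text{ on }O .
$$

Set $\phi_0=-1$ on the tubes $E_i^-$ and $\phi_0=1$ elsewhere. Extend both coefficients by dilation. Splitting the integral over balls, tubes and $O$ gives

$$
B_z=\eta^{-1}(1+z)B^P+B^E_z+\eta(1+z)B^O,
$$

where the three forms do not depend on $\eta$.

**Reduction to a network.** Using bounded Sobolev extension operators on the quotient, we split $X=\bigoplus_{j=0}^3X_j$ and $Y=\bigoplus_{j=0}^3Y_j$, independently of $\eta$, as follows.

- Functions with index $0$ are constant on each ball and affine in $h_E$ on each tube. An element of $X_0$ is determined by its values $p_i$ on $P_i$. An element of $Y_0$ is determined by $J$ and its values $q_i$ on $P_i$, modulo constants. Both spaces have dimension $k+1$.
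- Functions with index $1$ are extensions of $H^1$ functions with mean zero on each $P_i$.
- Functions with index $2$ vanish on the balls, and are extensions of $H^1$ functions on the tubes that vanish on the caps.
- Functions with index $3$ vanish on $S$.

The elements of $Y_1,Y_2,Y_3$ have $J=0$. Subtracting the four components in this order shows that the sums are topological direct sums.

The form $B^P$ vanishes unless both indices are $1$. The form $B^E_z$ vanishes if either index is $3$. It also vanishes between indices $0$ and $2$, since $h_E$ is harmonic.

Multiply trial and test functions with index $1$ by $\eta^{1/2}$, and those with index $3$ by $\eta^{-1/2}$. Uniformly for $|z|\le1/2$, the operator $X\to Y'$ then equals

$$
\operatorname{diag}\big(B^E_z,\ (1+z)B^P,\ B^E_z,\ (1+z)B^O\big)+O(\eta^{1/2})
$$

in operator norm. The diagonal blocks with indices $1$ and $2$ have uniformly bounded inverses, by the Poincaré inequality on each ball and tube.

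For index $3$, the map $w\mapsto w/|x|$ is an isomorphism $Y_3\to X_3$. For real $w\in Y_3$,

$$
B^O(w/|x|,w)=\int_{\mathcal C}\frac{|\nabla w|^2}{|x|}\,dx-\int_{S^2}\int_1^2w\,\partial_rw\,dr\,d\omega=\int_{\mathcal C}\frac{|\nabla w|^2}{|x|}\,dx ,
$$

because $w(2x)=w(x)$. So this block is invertible by the Lax–Milgram lemma.

The right side of (5) acts only on $Y_0$. For small $\eta$, eliminating the blocks $1,2,3$ reduces (5) to a system of size $k+1$ for $p=(p_i)$. Its matrix $\Lambda_\eta(z)$ is holomorphic and converges uniformly, as $\eta\to0$, to the matrix $\Lambda_0(z)$ of $B^E_z$ on $X_0\times Y_0$. The other components of $G_z$ are linear in $p$, with coefficients holomorphic in $z$.

**Solving the network.** Put

$$
I_i^+=(1+z)(p_{i-1}-p_i/2),\qquad I_i^-=(1-z)(p_i-p_{i-1}/2).
$$

On $X_0\times Y_0$ we have

$$
B^E_z=-\sum_i(I_i^+-I_i^-)(q_i-q_{i-1})-J\sum_i(I_i^++I_i^-).
$$

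The limiting equations are therefore $I_i^+=I_i^-$ and $\sum_i(I_i^++I_i^-)=1$. They give

$$
p_i=\omega^ip_0,\qquad Z(z)p_0=1,\qquad\omega=\frac{3+z}{3-z},\qquad Z(z)=\frac{3(1-z^2)}{3-z}\sum_{i=0}^{k-1}\omega^i .
$$

The determinant of $\Lambda_0$ is a nonzero constant times $(3-z)^kZ(z)$. Its zeros in $|z|\le1/2$ are simple and lie at the points $3\mathrm i\tan(\pi j/k)$, with $j\not\equiv0 \pmod k$, that belong to this disc. Let $r_1=3\tan(3\pi/(2k))$. The only zeros in $|z|\le r_1$ are $\pm3\mathrm i\tan(\pi/k)$.

By Rouché's theorem, for small $\eta$ the function $\det\Lambda_\eta$ has exactly two zeros in this disc. They are simple and nonreal. They are conjugate, since the problem is real for real $z$. Call them $z_*$ and $\bar z_*$.

The solution $p$ has at most simple poles there. The integral of $p_0$ over a small fixed circle around $3\mathrm i\tan(\pi/k)$ converges to the corresponding integral of $1/Z$, which is nonzero. So the poles are present for small $\eta$. Fix such an $\eta$. ∎

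### A.3. Proof of Proposition 3

**Regularity.** We use the Morrey space form of the De Giorgi–Nash theorem [15, Theorem 2.19]. Let $\gamma$ be real and measurable on the unit ball, and bounded between two positive constants. There is $\alpha\in(0,1/2)$, depending only on these constants, such that the solution $v\in H_0^1$ of $-\nabla\cdot(\gamma\nabla v)=f+\nabla\cdot F$ satisfies

$$
\|v\|_{C^\alpha}+[\nabla v]\le C(\|f\|_\infty+[F]),\qquad [F]^2:=\sup_{x,r}r^{-1-2\alpha}\int_{B(x,r)\cap\Omega_x}|F|^2 .
$$

Take one $\alpha$ for all $\gamma_z=\bar\kappa(1+z\phi)$ with $z\in[-1/2,1/2]$. Then $T$ is bounded for the norm $[\nabla v]$, and the regularity claims follow. For small real $z$ the series $U_z=\sum_jz^jT^jg$ converges uniformly. This identifies the Taylor coefficients once (6) is proved.

**The Green function.** Translate $x_0$ to the origin and let $z\in[-r_1,r_1]$. Let $\psi$ be Hölder continuous with exponent $\alpha$, supported in $|x|<1/4$, with $[\nabla\psi]<\infty$. The series

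$$
w(x)=\sum_{j\ge0}\psi(2^jx)+\sum_{j<0}\big(\psi(2^jx)-\psi(0)\big)
$$

converges in $H^1$ on every annulus, because its terms have norm $O(2^{\alpha j})$ as $j\to-\infty$. It defines $w\in Y$ with $J(w)=-\psi(0)$. Inserting $w$ into (5) and changing variables in each term gives

$$
\int\gamma_z\nabla G_z\cdot\nabla\psi=\psi(0).
$$

Choose a smooth cutoff $\chi$, supported in $|x|<1/4$ and equal to $1$ near the origin, and take $\psi=\chi U_z$.

We may also test the equation for $U_z$ with $\chi G_z$. Indeed, on an annulus of radius $r$, the $L^2$ norms of $G_z$, $\nabla G_z$ and $\nabla U_z$ are $O(r^{1/2})$, $O(r^{-1/2})$ and $O(r^{1/2+\alpha})$. Cutting off $G_z$ at radius $r$ therefore causes an error $O(r^\alpha)$. Combining the two identities gives

$$
U_z(x_0)=\int f\chi G_z+\int\gamma_z\,(U_z\nabla G_z-G_z\nabla U_z)\cdot\nabla\chi . \tag{8}
$$

The map $z\mapsto U_z\in H^1_0$ is holomorphic for $|z|<1$. Thus the right side of (8) is meromorphic near $|z|\le r_1$, with at most simple poles at $z_*$ and $\bar z_*$. It is real for real $z$. This proves (6), except for $A\neq0$.

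**The residue.** Let $G_*\in X\setminus\{0\}$ be the residue of $G_z$ at $z_*$. By the Lax–Milgram lemma there is $H\in H^1_0$, independent of $f$, with

$$
\int\gamma_{z_*}\nabla H\cdot\nabla w=\int\gamma_{z_*}(w\nabla G_*-G_*\nabla w)\cdot\nabla\chi\qquad\text{for all }w\in H^1_0 .
$$

Taking $w=U_{z_*}$ shows that the residue of (8) is $\int f(\chi G_*+H)$.

Since $\int_{2^{-j}\mathcal C}|\nabla G_*|^2=2^j\int_{\mathcal C}|\nabla G_*|^2>0$, the function $\chi G_*+H$ is not in $H^1$ near $x_0$. It is in $H^1$ near $\mathcal Rx_0$, so its even part is nonzero. Hence some smooth real even $\zeta$ with $|\zeta|\le1$ satisfies $\int\zeta(\chi G_*+H)\neq0$. At least one of $f=1$ and $f=1+\varepsilon\zeta$ gives a nonzero residue. ∎

## Appendix B. Proof of Theorem 1

Apply Propositions 2 and 3 with $r_0=\tanh(\delta\varepsilon)$, and define $\theta_*\in(0,\varepsilon)$ by $\tanh(\delta\theta_*)=r_*$. Since $c$ has poles, no $T^jg$ vanishes. Part (i) follows from Propositions 1 and 3, because $\bar\tau=\tanh\varepsilon<\varepsilon$.

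By the same propositions, $\cosh(\delta\theta)\tilde u_n(x_0,\theta)$ is the $n$-term Taylor sum of $c$ at $\tau$. For $|\tau|<r_*$ it converges to $c(\tau)=U_\tau(x_0)$. For $|\tau|>r_*$, summing the geometric series in (6) gives

$$
\cosh(\delta\theta)\,\tilde u_n(x_0,\theta)=\frac{2L_n(\tau)}{|\tau-z_*|^2}\Big(\frac\tau{r_*}\Big)^n+O\big(n\max(1,|\tau|/r_1)^n\big), \tag{9}
$$

where

$$
L_n(\tau)=\operatorname{Re}\big[Az_*(r_*/z_*)^n(\tau-\bar z_*)\big].
$$

The function $L_n$ is affine in $\tau$. Since $A\ne0$ and $z_*\notin\mathbb R$, the norm of its coefficient vector is bounded above and below independently of $n$. The set $\{|\tau|\le1:|L_n(\tau)|\le n^{-2}\}$ therefore has measure $O(n^{-2})$. By the Borel–Cantelli lemma, $|L_n(\tau)|^{1/n}\to1$ for almost every $\tau$. The error term in (9) is exponentially smaller than $(|\tau|/r_*)^n$, which proves (ii).

By (i), $\sum_nE\int|u_n|^2dx<\infty$. So for $x$ outside a null set, $u_n(x,\theta)\to0$ for almost every $\theta$. Together with (ii), this shows that the exponential factor in (2), computed with $\tilde u_n$, converges almost everywhere to the exact factor times $\mathbf 1_{\{|\theta|<\theta_*\}}$. These factors are bounded by $1$, and the limit has positive integral. Dominated convergence proves (iii). ∎

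## Appendix C. Proof of Theorem 2

### C.1. A weighted energy identity

Fix $x_0\in K$ and a radius $R<\operatorname{dist}(K,\partial\Omega_x)$. All constants below are uniform in $x_0$. Write $r=|x-x_0|$ and $t=\log(R/r)$. For $t\ge0$, let $\bar v(t)$ be the mean of $v$ on the corresponding circle.

Let $m(t)\ge0$ be bounded and Lipschitz, with $m=0$ for $t\le0$. Define

$$
Qv=m(v-\bar v)+\int_0^tm(t')\bar v'(t')\,dt'
$$

in the disc $r<R$, and $Qv=0$ outside it. Then $\nabla Qv=m\nabla v+(v-\bar v)\nabla m$. Wirtinger's inequality on each circle gives

$$
\int|(v-\bar v)\nabla m|^2\le\int m'(t)^2|\nabla v|^2, \tag{10}
$$

so $Qv\in H^1_0$. Put

$$
W(u)=E\int m\kappa|\nabla u|^2,\qquad b(u,w)=E\int\kappa\nabla u\cdot(w-\bar w)\nabla m .
$$

By (3), $\langle u_n,a_n\otimes Qv_n\rangle=0$. Expanding $W(u_n+w_n)$ therefore gives

$$
W(u_n)=W(u_{n-1})-W(w_n)+2b(u_n,w_n). \tag{11}
$$

First take $m=\min(t_+,L)^2$, so that $m'^2\le4m$. The Cauchy–Schwarz and Wirtinger inequalities give $|b(u,w)|\le CW(u)^{1/2}\|w\|$. Also $\|Qv\|_{L^2}\le C\|\nabla v\|_{L^2}$ uniformly in $L$, since $rt^2$ is bounded and $t^{5/2}$ is square integrable on the disc.

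Testing (1) with $Qu$ gives $W(u)\le C+CW(u)^{1/2}$, and hence $W(u)\le C$. By (11), $W(u_n)^{1/2}\le W(u_{n-1})^{1/2}+Cs_n$. Letting $L\to\infty$, we obtain

$$
D_n(\ell):=E\int_{t>\ell}\kappa|\nabla u_n|^2\le\frac{CS_n^2}{\ell^2},\qquad S_n=1+\sum_{j\le n}s_j . \tag{12}
$$

Finally, $2\pi\int_{\ell}^\infty|\bar v'|^2dt\le\int_{t>\ell}|\nabla v|^2$. We integrate $\partial_t\bar u_n$ over $[0,\ell]$ and then over dyadic intervals, and use the trace inequality at $t=0$. For every $\ell>0$ this gives

$$
\|u_n(x_0,\cdot)\|_{L^2(\pi)}\le C(1+\ell^{1/2})e_n+C\sum_{j\ge0}\big(2^j\ell\,D_n(2^j\ell)\big)^{1/2}. \tag{13}
$$

The series converges by (12), so the point values exist in $L^2(\pi)$.

### C.2. Finitely many modes

Keep $m=\min(t_+,L)^2$ and put $F=(v_n-\bar v_n)\nabla m$. Let $\psi(\mu)\in H^1_0$ solve

$$
\int\kappa\nabla\psi\cdot\nabla v=\int\kappa F\cdot\nabla v\qquad\text{for all }v\in H^1_0 .
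$$

By the Lax–Milgram lemma, $\psi$ is holomorphic and bounded by $C\|F\|_{L^2}$ in a fixed complex neighborhood of $[-5,5]^N$. Its tensor Chebyshev expansion $\psi=\sum_\nu\mathcal T_\nu(\mu)\psi_\nu$ therefore satisfies $\sum_\nu\|\nabla\psi_\nu\|_{L^2}\le C\|F\|_{L^2}$.

For both choices of $\mathcal A$ we have $a_n\mathcal T_\nu\in\mathcal A$, and $|\mathcal T_\nu|\le1$. Using (3) and then (10),

$$
|b(u_n,w_n)|=\Big|\sum_\nu\langle u_n,a_n\mathcal T_\nu\otimes\psi_\nu\rangle\Big|\le Cs_{n+1}\|a_n\|_{L^2(\pi)}\|F\|_{L^2}\le Cs_{n+1}W(w_n)^{1/2}.
$$

Thus (11) gives $W(u_n)\le W(u_{n-1})+Cs_{n+1}^2$. Since $\sum s_n^2\le e_0^2$, we get $W(u_n)\le C$ uniformly in $n$ and $L$. Hence $D_n(\ell)\le C\ell^{-2}$. If $e_n>0$, taking $\ell=1/e_n$ in (13) proves (a). The case $e_n=0$ is trivial.

### C.3. General coefficients

We now use cancellation between successive steps. Put $R_p=\sum_{j\ge0}e_{p+j}^2/(j+1)$.

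**Lemma.** *For every bounded bilinear form $b$ on $\Gamma$ and $0\le p<n$,*

$$
\Big|\sum_{j=p+1}^nb(u_j,w_j)\Big|\le16\|b\|R_p .
$$

*Proof.* As in [14], it follows from (3) that

$$
\|u_j-u_{j+L}\|^2=e_j^2-e_{j+L}^2-2\sum_{i=j+1}^{j+L}\langle u_{j+L},w_i\rangle\le\sum_{i=j+1}^{j+L}\big(2s_i^2+s_{j+L+1}^2\big).
$$

Summing over $j\ge q$ gives

$$
\sum_{j\ge q}\|u_j-u_{j+L}\|^2\le3Le_q^2 . \tag{14}
$$

Let $\hat u_j=u_j$ for $p\le j\le n$, and $\hat u_j=0$ for all other integers $j$. For $|\xi|\le\pi$,

$$
|e^{\mathrm i\xi}-1|\le\pi|\xi|-\xi^2/2=\sum_{L\ge1}L^{-2}|e^{\mathrm iL\xi}-1|^2 .
$$

Parseval's identity therefore gives

$$
\Big|\sum_jb(\hat u_j,\hat u_{j-1}-\hat u_j)\Big|\le\|b\|\sum_{L\ge1}L^{-2}\sum_j\|\hat u_{j+L}-\hat u_j\|^2 .
$$

We bound the double sum in three parts, using $\sum_{L\ge i}L^{-2}\le2/i$ and the monotonicity of $e_j$.

- Pairs with one index outside $[p,n]$ contribute at most $2\sum_{j=p}^ne_j^2\big(\frac1{j-p+1}+\frac1{n-j+1}\big)\le4R_p$.
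- Pairs inside $[p,n]$ with $j<p+L$ satisfy $\|u_j-u_{j+L}\|^2\le4e_j^2$, and contribute at most $8R_p$.
- By (14), the remaining pairs contribute at most $3\sum_Le_{p+L}^2/L\le3R_p$.

The sum on the left differs from the one in the lemma by $b(u_p,u_p)$, and $e_p^2\le R_p$. ∎

For an integer $\ell\ge1$, take $m=\min((t-\ell)_+,\ell)$. By (10), $\|b\|\le C$ independently of $\ell$. For $n>\ell$, summing (11) from step $\ell+1$ and applying the lemma and (12) gives

$$
\ell D_n(2\ell)\le W(u_n)\le\ell D_\ell(\ell)+CR_\ell\le C\big(S_\ell^2/\ell+R_\ell\big).
$$

For $n\le\ell$, the same bound on $\ell D_n(2\ell)$ follows directly from (12). So for every integer $j_0\ge1$, (13) gives

$$
\Delta_n\le C2^{j_0/2}e_n+C\sum_{j\ge j_0}\big(2^{-j/2}S_{2^j}+R_{2^j}^{1/2}\big). \tag{15}
$$

Suppose that $e_n=O((\log n)^{-\beta})$ with $\beta>3/2$. The Cauchy–Schwarz inequality on dyadic blocks gives

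$$
S_{2^j}\le C+\sum_{i<j}2^{i/2}e_{2^i}\le C2^{j/2}j^{-\beta}.
$$

Splitting the sum defining $R_{2^j}$ after $2^j$ terms gives $R_{2^j}\le Cj^{1-2\beta}$. The series in (15) therefore converges. Letting $n\to\infty$ and then $j_0\to\infty$ proves (b).

Finally, the exponential factor in (2) is a Lipschitz function of the predicted well values, and its integral is positive. Since $d\pi_0/d\pi$ is bounded, normalizing gives $\|\Pi_n-\Pi\|_{TV}\le C'\Delta_n$. ∎
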